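# Thwarting Collusion in Idealized CSMA Networks of Unknown Topology: Max-Min Fairness Can Be Enforced, Proportional Fairness Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single WLAN, every station can compute its fair share and react against anyone who takes more. In a network with spatial reuse, the fair shares depend on a conflict graph that no station knows, so they have to be learned from stations that may be cheating. We determine which of the standard fairness criteria can be enforced in this situation. Our model is idealized continuous-time CSMA with symmetric conflicts. A station can tell which of its neighbors are transmitting, payoffs are lower long-run average throughputs, and there are no side payments. We propose an algorithm that uses no messages and no knowledge of the network, and prove that on every graph it converges to the max-min fair point of the full capacity region. With probability one, no set of stations, of any size, can deviate so that all its members gain. An optional jamming rule extends this guarantee to upper long-run averages. In contrast, let the objective be the sum of any increasing, strictly concave and differentiable utility, such as proportional fairness. If a conflict can be observed only by the two stations involved, then every protocol that attains this objective on all graphs can be exploited by two colluding stations.

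## I. Introduction

Contention-based medium access works only as long as stations restrain themselves, and a user who removes this restraint gains throughput at the expense of the others. Banchs, Ortin, Garcia-Saavedra, Leith and Serrano [1] asked for a distributed remedy with two properties. When all stations are honest, the network should reach its optimal point from any state. When one is selfish, it should gain nothing. Their GAS algorithm achieves both by equalizing throughputs. Its analysis covers one deviating station in a saturated WLAN where all stations hear each other, so that the optimum can be computed in advance.

Outside a single collision domain, three difficulties arise. First, the optimum depends on the whole conflict graph and on private demands, so a station cannot tell whether a neighbor with a high throughput is entitled to it. Second, a punishment also hits third parties, who did not see the offense and may punish in turn. Third, colluding stations can jointly imitate a different network. Adaptive CSMA algorithms [5]–[7] learn the optimum without knowing the graph, but they assume that all stations cooperate.

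Our approach avoids having to decide whether anyone is cheating. A station defers to a transmitting neighbor to a degree that decreases steeply with the airtime this neighbor has taken. A station therefore loses its influence on all stations poorer than itself, whatever it does. For the max-min fair allocation this is enough, because nobody can exceed their share without taking from a station whose share is no larger. Our contributions, in the model of Section II, are the following.

- We propose the *Graded Deference* (GD) algorithm. A station needs only its own demand and observations of which neighbors are transmitting.
- We prove that, on every conflict graph and after any history, GD converges almost surely to the max-min fair throughputs (Theorem 2).
- We prove that a coalition with full knowledge of the network and an arbitrary adaptive strategy almost surely fails to raise the lower long-run payoff of all its members (Theorem 3). No honest majority or connectivity condition is needed. If stations can also emit a recognizable jamming signal, the members cannot even all be ahead by a fixed margin at arbitrarily late times (Theorem 4).
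- We prove that maximizing the sum of an increasing, strictly concave and differentiable utility admits no such guarantee, even with messages and a trusted controller. On a suitable graph, two stations both gain by pretending to interfere with each other (Theorem 5).

Hence, among the $\alpha$-fair criteria with $0<\alpha\le\infty$, exactly one can be enforced against coalitions on all graphs: max-min fairness.

These results concern what is possible in the long run. The convergence rate that we prove is very slow, and GD needs more than a setting of the 802.11e parameters.

Section II gives the model and discusses earlier work. Section III presents GD, and Section IV analyzes it. Section V treats the other fairness criteria, and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. Selfishness in CSMA Networks

### A. Network model

The stations are the $n$ vertices of an undirected conflict graph $G=(V,E)$, and we write $i\sim j$ for neighbors. Time is continuous, and $X_i(t)\in\{0,1\}$ indicates whether station $i$ is transmitting. Its *airtime* and *throughput* up to time $t$ are

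$$
\rho_i(t)=\frac1t\int_0^t X_i(t')\,dt',\qquad
r_i(t)=\frac1t\int_0^t X_i(t')\prod_{j\sim i}\bigl(1-X_j(t')\bigr)\,dt' .
$$

The throughput vector always lies in the capacity region $\mathrm{STAB}(G)$, the convex hull of the indicator vectors of the independent sets of $G$.

Station $i$ has a private demand $d_i\in(0,1]$, above which throughput has no value to it. Saturation corresponds to $d_i=1$. A station can always transmit, using dummy frames if necessary. The useful throughput vectors form the polytope

$$
\Lambda=\{x\in\mathrm{STAB}(G): x_i\le d_i \text{ for all } i\}.
$$

Each station has a timer that expires at the points of an independent Poisson process of rate 1. At each expiry, the station senses the channel and learns which neighbors are transmitting. As in [5], sensing takes no time. As in [1], observed transmissions can be attributed to their senders.

### B. Game theoretic model

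The network has an arbitrary history up to a time $t_0\ge1$. From then on, the stations in a set $H$ are *honest* and follow the prescribed algorithm, while those in $S=V\setminus H$ are *selfish*.

The selfish stations may know the graph, the demands and the entire past of the network. They may coordinate and may switch on or off at any time, but they cannot foresee the random choices of honest stations. Formally, the $X_s$, $s\in S$, are arbitrary predictable processes in a filtration for which the honest timers, marked with their coin tosses, are Poisson.

We use the limit-of-means payoff

$$
p_i=\liminf_{t\to\infty}\ \min\{r_i(t),d_i\}.
$$

Consider an algorithm that gives the payoff vector $p^*$ almost surely when all stations are honest. We call it *collusion-proof* if, for every nonempty $S$ and every strategy of $S$, with probability one some $s\in S$ has $p_s\le p_s^*$. This is a sample-path version of strong equilibrium [19]. It excludes deviations from which all members gain. It does not exclude deviations in which one member helps another without gaining itself.

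### C. Related work

The deterrence schemes of [1]–[4] are analyzed for a single collision domain with a known target. Chen and Leneutre [21] study tit-for-tat contention windows in multi-hop networks, without aiming at the full capacity region. Smale [13] obtained strategies for the prisoner's dilemma that depend on running averages and are both globally stable and in equilibrium. For repeated games with local monitoring, Renault and Tomala [20] prove a folk theorem on known 2-connected graphs. Nava and Piccione [14] sustain cooperation in two-action games on graphs that the players do not know. These two results concern unilateral deviations, and the players know beforehand what cooperative play is.

Adaptive CSMA [5]–[7] reaches the capacity region with cooperative stations. We borrow from it the idea of sampling schedules from a Gibbs distribution, and from [7] the use of slowly varying weights. A sampler that may visit conflicting states appears in I-CSMA [8]. Deriving weights from running averages is gradient scheduling [9].

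That steep utilities approximate max-min fairness is known from [10]. Abernethy, Schapire and Syed [11] prove it for near-minimizers of the exponential loss, and our Lemma 1 is a variant of their result. Bounded penalties have been used to limit the influence of Byzantine agents in distributed learning [16]. Lemma 4 adapts multiplicative perturbation bounds for Markov chains [15] to an adaptive adversary.

The contrast between Theorems 3 and 5 echoes the monotonicity that distinguishes egalitarian from Nash bargaining [17]. It also echoes the vulnerability of Nash welfare to colluding agents who misreport their valuations [18]. Here there is no mediator to compute or impose the allocation, and the only lie needed is one conflict edge. We are not aware of an earlier algorithm that is both efficient and collusion-proof on unknown conflict graphs.

## III. GD Algorithm

### A. Algorithm objectives and scope

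Our target is the *max-min fair* vector $f\in\Lambda$, defined by the property

$$
x\in\Lambda,\ x_i>f_i\quad\Longrightarrow\quad x_j<f_j\le f_i\ \text{ for some } j. \tag{1}
$$

Every nonempty compact convex set has exactly one such vector [12], and it is Pareto optimal. GD has two goals: to drive the throughputs to $f$ when all stations are honest, and to be collusion-proof. No station is given $n$, $G$, $f$ or the demands of the others.

### B. Characterization of the target

For $b>1$, let

$$
F_b(x)=\sum_{i} b^{\,2-x_i}.
$$

A station at level $\lambda$ contributes $b^{2-\lambda}$ to this sum. The next lemma says that an optimization error of about that size leaves the allocation intact at all levels below $\lambda$.

**Lemma 1.** *Let $\Lambda\subseteq[0,1]^n$ be a polytope with max-min fair vector $f$. Fix $\lambda\in[0,1]$ and a constant $C$. Suppose that $b_k\to\infty$, $y^k\in\Lambda$ and*

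$$
F_{b_k}(y^k)\le \min_{\Lambda}F_{b_k}+C\,b_k^{2-\lambda}\ln b_k. \tag{2}
$$

*(i) For every $i$, $\min\{y_i^k,\lambda\}\to\min\{f_i,\lambda\}$.*

*(ii) If $\lambda=1$, then $\|y^k-f\|_\infty=O(\ln\ln b_k/\ln b_k)$.*

The proof is in Appendix A.

### C. Algorithm description

Let $b(t)=(\ln(t+3))^{1/3}$. Each station has a *standing* $\theta_i$, which its neighbors can compute from its airtime, and a private *weight* $w_i$:

$$
\theta_i=b^{\,2-\rho_i},\qquad w_i=\min\{\theta_i,\ b^3(d_i-\rho_i)^+\}.
$$

The weight equals the standing until the demand is nearly met, and then falls to zero. Note that $0\le w_i\le\theta_i$ and $b\le\theta_i\le b^2$.

**The GD rule.** When its timer expires, station $i$ computes

$$
u_i=w_i-2\sum_{j\sim i}X_j\min\{\theta_i,\theta_j\}. \tag{3}
$$

If it is silent, it starts transmitting with probability $b^{-1}\min\{1,e^{u_i}\}$. If it is transmitting, it stops with probability $\min\{1,e^{-u_i}\}$. It keeps its state between expiries.

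Each element of the rule has its own role.

- The factor 2 makes a conflict cost more than the smaller of the two weights. The schedules favored by the rule are therefore independent sets of maximum weight.
- The minimum in (3) bounds the influence of a neighbor $j$ by $2\theta_j$. This is negligible for a station with unmet demand whose airtime is lower than that of $j$ by a fixed margin.
- The factor $b^{-1}$ acts like a growing contention window and makes collisions between honest stations rare.

We allow an honest station to use, in place of $u_i$, any predictable estimate $\hat u_i$ such that almost surely $|\hat u_i-u_i|\le1$ for all large $t$. This covers constant clock offsets and errors of order $o(1/\ln t)$ in the airtimes. In particular, counters may start from wrong values. A station may also estimate the airtime of its neighbors from the samples taken at its own expiries, since the argument of Lemma 2 shows that the resulting error is $o(t^{-1/3})$.

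## IV. Algorithm Analysis

Throughout this section, the graph, the demands and the history before $t_0$ are arbitrary.

### A. Stability Analysis

For $i\in H$, let $y_i(t)$ be the smaller of $d_i$ and the fraction of $[0,t]$ during which $i$ transmits while none of its *honest* neighbors does. For $s\in S$, let $y_s(t)=\min\{r_s(t),d_s\}$. The stations counted at any instant form an independent set, so $y(t)\in\Lambda$.

Both stability and collusion-proofness follow from one Lyapunov bound. It states that the honest stations nearly minimize their part of $F_b$, with an error determined by the standing of the selfish stations.

**Theorem 1 (Bounded influence).** *There is a constant $C$, depending only on $n$, with the following property. Let the stations in $H$ run GD and let $S$ use any strategy. Almost surely, for all large $T$ and all $\lambda\in[0,1]$, if*

$$
\rho_s(t)\ge\lambda\quad\text{for all } t\in[T/\ln T,\,T]\text{ and all } s\in S\text{ with an honest neighbor}, \tag{4}
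$$

*then, with $b=b(T)$,*

$$
\sum_{i\in H}b^{\,2-y_i(T)}\le\min_{x\in\Lambda}\sum_{i\in H}b^{\,2-x_i}+C\,b^{2-\lambda}\ln b. \tag{5}
$$

The proof is in Appendix B. When $S$ is empty, condition (4) is vacuous and we obtain the following.

**Theorem 2 (Global convergence).** *If all stations run GD, then almost surely $r(t)\to f$ and $\rho(t)\to f$. Both errors are $O(\ln\ln\ln t/\ln\ln t)$.*

The proof is in Appendix C.

### B. Game Theoretic Analysis

Suppose that all members of a coalition stay above some level $\lambda$. Their airtimes then satisfy (4), and their own terms in $F_b$ are of no larger order than the error in (5). By Lemma 1, the allocation is max-min fair up to level $\lambda$, which means that the members were entitled to $\lambda$ in the first place.

**Theorem 3 (Collusion-proofness).** *Let $S$ be any nonempty set of stations using any strategy, and let the others run GD. Then, almost surely,*

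$$
\min_{s\in S}p_s\le\min_{s\in S}f_s .
$$

*Moreover, almost surely every honest station $i$ without selfish neighbors has $p_i\ge\min\{f_i,\ \min_{s\in S}p_s\}$.*

The proof is in Appendix C.

**Corollary 1.** *After every history, GD is collusion-proof, and the profile in which all stations run GD is a Nash equilibrium for the payoffs $p_i$.*

*Proof.* By Theorem 2, honest play gives the payoffs $f$ after any history. By Theorem 3, a member $s$ of $S$ with the smallest payoff has $p_s\le f_s$. The case $|S|=1$ is the Nash property. ∎

The payoff $p_s$ is a lower limit. Theorem 3 therefore leaves open whether a station could make its average oscillate, and be above $f_s$ at some late times. A jamming signal, as proposed in [2], rules this out. We assume for this purpose that the signal destroys the frames of the jammer's neighbors, and that stations recognize it: it does not count in $X_j$ or $\rho_j$, and it does not impair sensing.

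Let $\eta(t)=(\ln b(t))^{-1/2}$. A station running **GD+** runs GD, records the airtimes of its neighbors exactly, and in addition jams at time $t$ if some neighbor $j$ has

$$
\rho_j(t)>\eta(t)+\min_{\sqrt t\le t'\le t}\rho_j(t'). \tag{6}
$$

Let $\tilde r_i(t)\le r_i(t)$ be the throughput that survives jamming.

**Theorem 4 (Upper limits).** *If all stations run GD+, then almost surely jamming stops after a finite time and $\tilde r(t)\to f$. If a nonempty set $S$ uses any strategy and the others run GD+, then almost surely*

$$
\limsup_{T\to\infty}\ \min_{s\in S}\ \min\{\tilde r_s(T),d_s\}\le\min_{s\in S}f_s .
$$

The proof is in Appendix C.

## V. Other Fairness Criteria

We now show that the choice of max-min fairness matters. Let all stations be saturated. Let $U:(0,1]\to\mathbb R$ be increasing, strictly concave and differentiable, and set $U(0)=\lim_{x\downarrow0}U(x)\in[-\infty,\infty)$. Write $x^U(G)$ for the unique maximizer of $\sum_iU(x_i)$ over $\mathrm{STAB}(G)$. This covers $\alpha$-fairness for $0<\alpha<\infty$, and $U=\ln$ gives proportional fairness.

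In this section a *protocol* is any profile of randomized strategies. A station may know $V$, its identity and its list of neighbors. It may observe its neighbors continuously and exchange authenticated messages with all stations and with a trusted controller. The only restriction is that information about an edge originates at its two endpoints.

**Theorem 5.** *For every such $U$ there is a graph $G$ with nonadjacent stations $s_1,s_2$ such that the graph $G'$ obtained by adding the edge $s_1s_2$ satisfies*

$$
x^U_{s_1}(G')>x^U_{s_1}(G),\qquad x^U_{s_2}(G')>x^U_{s_2}(G). \tag{7}
$$

*No protocol whose throughputs converge almost surely to $x^U$ on both graphs is collusion-proof on $G$. For $U=\ln$, the gain of each of the two stations can be made arbitrarily close to 25%.*

The proof is in Appendix D. The other stations see exactly what they would see under honest play on $G'$, so no detection or punishment scheme can prevent this deviation.

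## VI. Conclusions

In idealized CSMA, efficiency and protection against selfish behavior can be combined on every conflict graph, even when the optimum is unknown and any number of stations collude. With lower long-run payoffs, it suffices that stations defer less to neighbors that have already transmitted more. The egalitarian principle behind GAS turns out to be essential: when conflicts are private information, two stations can defeat every smooth, strictly concave utility objective.

We have not shown whether the conclusion of Theorem 4 can be obtained without jamming. It also remains open whether the same guarantees can be combined with practical convergence times on restricted classes of graphs.

## Appendix

### A. Proof of Lemma 1

Describe $\Lambda$ by finitely many constraints $a\cdot x\le\beta$, and write $b=b_k$.

*(i)* By compactness, we may assume that $y^k\to\bar y\in\Lambda$. There is nothing to prove if $\bar y=f$. Otherwise let

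$$
D=\{i:\bar y_i\ne f_i\},\qquad m=\min_{i\in D}\bar y_i .
$$

Every $i\in D$ has $f_i>m$. This is clear if $\bar y_i<f_i$. If $\bar y_i>f_i$, then (1) gives some $j\in D$ with $m\le\bar y_j<f_j\le f_i$.

The point $z^k=y^k+(f-\bar y)/2$ lies in $\Lambda$ for large $k$. Indeed, a constraint with $a\cdot f\le a\cdot\bar y$ holds at $z^k$ because it holds at $y^k$. For any other constraint, $a\cdot z^k\to(a\cdot\bar y+a\cdot f)/2<\beta$.

The vectors $y^k$ and $z^k$ agree outside $D$. On $D$, the smallest coordinate of $y^k$ tends to $m$, while all coordinates of $z^k$ have limits larger than $m$. Hence

$$
F_b(y^k)-F_b(z^k)=b^{\,2-m+o(1)} .
$$

Comparison with (2) gives $m\ge\lambda$. Thus $\bar y_i$ and $f_i$ are both at least $\lambda$ whenever they differ, which proves (i).

*(ii)* By (i), $\delta_k=\|y^k-f\|_\infty\to0$. Suppose that $\delta_k\ln b/\ln\ln b\to\infty$ along a subsequence. Pass to a further subsequence on which $(y^k-f)/\delta_k\to v\ne0$.

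Every constraint that is tight at $f$ has $a\cdot v\le0$, so $f+\varepsilon v\in\Lambda$ for small $\varepsilon>0$. Let $D$ be the support of $v$ and let $m=\min_{i\in D}f_i$. By (1), some $i\in D$ with $f_i=m$ has $v_i<0$. Therefore

$$
c=-\min\{v_i:i\in D,\ f_i=m\}>0 .
$$

The point $z^k=y^k-\delta_kv/2$ lies in $\Lambda$ for large $k$. Constraints that are slack at $f$ hold because $z^k\to f$. Tight constraints with $a\cdot v=0$ have $a\cdot z^k=a\cdot y^k$. The remaining tight constraints have $a\cdot(z^k-f)/\delta_k\to a\cdot v/2<0$.

Again $y^k$ and $z^k$ agree outside $D$. On $D$, some coordinate of $y^k$ equals $m-(c+o(1))\delta_k$, and all coordinates of $z^k$ are at least $m-(c/2+o(1))\delta_k$. Since $m\le1$ and $\delta_k\ln b\to\infty$, for large $k$ we have

$$
F_b(y^k)-F_b(z^k)\ge b^{2-m}\left(b^{(c+o(1))\delta_k}-n\,b^{(c/2+o(1))\delta_k}\right)\ge b^{\,1+c\delta_k/2}.
$$

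The right-hand side eventually exceeds $Cb\ln b$, which contradicts (2). ∎

### B. Proof of Theorem 1

We first establish three lemmas. We may assume that $H\ne\emptyset$. The letter $C$ denotes constants that depend only on $n$. "Large" means beyond an almost surely finite threshold that does not depend on $\lambda$.

Let $q_i(t)\le1$ be the probability that an honest station $i$ switches if its timer expires at time $t$. For $x\in\{0,1\}^H$, let $N_{x,i}(t)$ count the switches of $i$ in $(t_0,t]$ that occur when the honest stations are in state $x$.

**Lemma 2.** *Almost surely, for all $x$ and $i$,*

$$
N_{x,i}(t)-\int_{t_0}^t\mathbf 1\{X_H(t')=x\}\,q_i(t')\,dt'=o(t^{2/3}).
$$

*Proof.* The left-hand side is a compensated counting process with intensity at most 1. It is therefore a martingale with second moment at most $t$. By Doob's inequality, the probability that its absolute value exceeds $\varepsilon2^{2m/3}$ before time $2^m$ is at most $\varepsilon^{-2}2^{-m/3}$. These probabilities are summable in $m$, so the Borel–Cantelli lemma gives the claim. ∎

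From now on we fix a sample path on which Lemma 2 holds and $|\hat u_i-u_i|\le1$ for large $t$. The rest of the argument is deterministic.

**Lemma 3.** *For large $t$ and all $i\in H$, we have $0\le\rho_i(t)-y_i(t)\le C/b(t)$.*

*Proof.* Call an instant *bad* if two adjacent honest stations are transmitting, or if some honest station $i$ is transmitting while $\rho_i\ge d_i$. Let $Z(t)$ be the total bad time in $[0,t]$.

In the first case, the station $i$ of the pair with the smaller standing has $u_i\le\theta_i-2\theta_i<0$. In the second case $w_i=0$, so $u_i\le0$. Thus, at every large bad instant, some transmitting honest station has $q_i\ge1/e$.

The number of stops exceeds the number of starts by at most $n$, and starts have total intensity at most $n/b$. Lemma 2 gives

$$
Z(t)/e\le n\int_0^t\frac{dt'}{b(t')}+o(t^{2/3})\le n\sqrt t+\frac{nt}{b(\sqrt t)}+o(t^{2/3}).
$$

Hence $Z(t)\le Ct/b(t)$ for large $t$.

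The fraction of time in which $i$ transmits without honest interference is at least $\rho_i(t)-Z(t)/t$. Moreover, all of its transmission time after the last instant with $\rho_i\le d_i$ is bad, as is all of its transmission time if there is no such instant. This gives $d_i\ge\rho_i(t)-Z(t)/t$. Thus $y_i\ge\rho_i-Z(t)/t$, and $y_i\le\rho_i$ is immediate. ∎

Divide time into blocks $[t_k,t_{k+1})$ with $t_k=k^4$. Let $a_i^k$ be the fraction of block $k$ during which $i$ transmits.

**Lemma 4.** *For large $k$, suppose that $\rho_s(t_k)\ge\lambda$ for every selfish station with an honest neighbor. Then, with $b$ and $w$ evaluated at $t_k$,*

$$
\sum_{i\in H}w_ia_i^k\ge\max_{x\in\mathrm{STAB}(G)}\sum_{i\in H}w_ix_i-C\,b^{2-\lambda}.
$$

*Proof.* Evaluate $\theta$ at $t_k$ as well. For $x\in\{0,1\}^H$, define

$$
W(x)=\sum_{i\in H}w_ix_i-2\sum_{ij\in E,\ i,j\in H}\min\{\theta_i,\theta_j\}\,x_ix_j ,
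$$

and let $\pi$ be the probability distribution proportional to $e^{W}$. For states $x,x'$ that differ in one coordinate, put

$$
q^0(x,x')=\min\{1,e^{W(x')-W(x)}\},\qquad c(x,x')=\pi(x)\,q^0(x,x')=\min\{\pi(x),\pi(x')\}.
$$

Since $|W|\le Cb^2$ and $b^2=o(\ln k)$, the smallest value of $\pi$ satisfies $\pi_{\min}\ge k^{-o(1)}$.

*Step 1: the true rates are close to $q^0$.* Within the block, the airtimes and $b^3$ change by $O(1/k)$. All standings and weights therefore change by $O(b^3/k)=o(1)$. In particular, the selfish stations contribute at most $2nb^{2-\lambda}+o(1)$ in absolute value to (3), whatever they do.

The remaining terms of (3) equal, up to $o(1)$, the change in $W$ when $x_i$ goes from 0 to 1. We also allow for the estimation error and for the factor $1/b(t)$ in the starting probability. It follows that, throughout the block, the intensity of each transition $x\to x'$ lies between $e^{-B}q^0(x,x')$ and $e^{B}q^0(x,x')$, where

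$$
B=2nb^{2-\lambda}+2+\ln(2b)\le Cb^{2-\lambda}.
$$

*Step 2: flux balance.* Let $\mu(x)$ be the fraction of the block spent in state $x$, and let $h(x)=\mu(x)/\pi(x)$.

For any set $A$ of states, the numbers of exits from $A$ and entries into $A$ during the block differ by at most 1. By Lemma 2, each of these numbers differs from its integrated intensity by $o(k^{8/3})$. The block has length at least $4k^3$. After dividing by this length, the total discrepancy is $o(k^{-1/3})$, which is below $\pi_{\min}$ for large $k$. Therefore

$$
e^{-B}\sum h(x)\,c(x,x')\le e^{B}\sum h(x')\,c(x,x')+\pi_{\min}, \tag{8}
$$

where both sums run over the pairs $x\in A$, $x'\notin A$ that differ in one coordinate.

Let $N=2^{|H|}$ and order the states so that $h_1\ge\dots\ge h_N$. For $m<N$, take $A$ to be the first $m$ states. The hypercube is connected, so $\sum c(x,x')\ge\pi_{\min}$. Dividing (8) by this sum gives

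$$
h_m\le e^{2B}(h_{m+1}+1).
$$

Since $\sum_xh(x)\pi(x)=1$, we have $h_N\le1$. Consequently $h_1\le Ne^{2BN}$.

*Step 3: the average weight.* Let $W^*=\max W$. Then $\mu(x)\le h_1\pi(x)\le h_1e^{W(x)-W^*}$, and so

$$
\sum_x\mu(x)\bigl(W^*-W(x)\bigr)\le\ln h_1+\sum_x\mu(x)\ln\frac1{\mu(x)}\le2BN+2\ln N\le Cb^{2-\lambda}.
$$

Finally, $W(x)\le\sum_iw_ix_i$, with equality on independent sets. Hence $\sum_x\mu(x)W(x)\le\sum_iw_ia_i^k$, and $W^*$ is at least the maximum in the statement. ∎

*Proof of Theorem 1.* Define

$$
\omega_i(z,b)=\min\{b^{2-z},\,b^3(d_i-z)^+\},\qquad
\Psi_b(x)=\sum_{i\in H}\int_{x_i}^1\omega_i(z,b)\,dz .
$$

On $[0,1]$, the function $\omega_i(\cdot,b)$ is nonincreasing and $b^3$-Lipschitz. Thus $\Psi_b$ is convex, its partial derivatives at $\rho$ are $-w_i$, and $0\le\Psi_b\le nb^2$. We also have $|\omega_i(z,b')-\omega_i(z,b)|\le|b'^3-b^3|$. Our Lyapunov function is

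$$
\Delta(t)=\Psi_{b(t)}(\rho(t))-\min_{\Lambda}\Psi_{b(t)} .
$$

Assume (4), and consider a block contained in $[T/ln T,T]$. Let $\varepsilon_k=(t_{k+1}-t_k)/t_{k+1}=O(1/k)$. Evaluate $b$, $w$ and $\rho$ at $t_k$, and take inner products over $H$. We have $\rho(t_{k+1})=\rho+\varepsilon_k(a^k-\rho)$, so

$$
\Psi_b(\rho(t_{k+1}))\le\Psi_b(\rho)-\varepsilon_k\,w\cdot(a^k-\rho)+nb^3\varepsilon_k^2 .
$$

Let $x^*$ minimize $\Psi_b$ on $\Lambda$. Lemma 4 and convexity give

$$
w\cdot(a^k-\rho)\ge w\cdot(x^*-\rho)-Cb^{2-\lambda}\ge\Delta(t_k)-Cb^{2-\lambda}.
$$

For large $k$ we have $b^3\varepsilon_k\le1$ and $b(t_{k+1})^3-b(t_k)^3\le2\varepsilon_k$. Updating $b$ therefore changes $\Delta$ by at most $4n\varepsilon_k$. Altogether,

$$
\Delta(t_{k+1})\le(1-\varepsilon_k)\Delta(t_k)+C\varepsilon_k\,b(T)^{2-\lambda},
$$

or equivalently

$$
t_{k+1}\Delta(t_{k+1})\le t_k\Delta(t_k)+C(t_{k+1}-t_k)\,b(T)^{2-\lambda}.
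$$

From now on let $b=b(T)$. Let $t_l$ and $t_m$ be the first and last block endpoints in $[T/\ln T,T]$, so that $t_l/t_m\sim1/\ln T$. Summing over the blocks between them gives

$$
\Delta(t_m)\le nb^2\,t_l/t_m+Cb^{2-\lambda}.
$$

The first term tends to zero, and $\Delta$ changes by $O(b^2/m)=o(1)$ between $t_m$ and $T$. Hence

$$
\Delta(T)\le Cb^{2-\lambda}. \tag{9}
$$

It remains to pass from $\Psi_b$ to the sums in (5). The function $\omega_i(z,b)$ equals $b^{2-z}$ for $z\le d_i-1/b$, is at most $b^{2-z}$ everywhere, and vanishes for $z\ge d_i$. Thus, for $x_i\in[0,1]$,

$$
0\le b^{\,2-\min\{x_i,d_i\}}-b^{\,2-d_i}-\ln b\int_{x_i}^1\omega_i(z,b)\,dz\le b\ln b .
$$

Multiplying (9) by $\ln b$ and using $b\le b^{2-\lambda}$, we obtain

$$
\sum_{i\in H}b^{\,2-\min\{\rho_i(T),d_i\}}\le\min_{x\in\Lambda}\sum_{i\in H}b^{\,2-x_i}+Cb^{2-\lambda}\ln b .
$$

The function $z\mapsto b^{2-z}$ is $(b^2\ln b)$-Lipschitz on $[0,1]$. By Lemma 3, replacing $\min\{\rho_i,d_i\}$ with $y_i$ increases the left-hand side by at most $Cb\ln b$. This proves (5). ∎

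### C. Proofs of Theorems 2, 3 and 4

We work on the event of probability one on which Theorem 1 and Lemma 3 hold. We will use the following consequence of Theorem 1.

**(∗)** *Fix $\lambda\in[0,1]$ and let $T_k\to\infty$. Suppose that (4) holds at each $T_k$, and that $y_s(T_k)\ge\lambda$ for all $s\in S$. Then $\min\{y_i(T_k),\lambda\}\to\min\{f_i,\lambda\}$ for all $i\in V$. In particular, $f_s\ge\lambda$ for all $s\in S$.*

Indeed, the selfish stations contribute at most $nb^{2-\lambda}$ to $F_b(y(T_k))$, and the minimum in (5) is at most $\min_\Lambda F_b$. Hence the vectors $y(T_k)\in\Lambda$ satisfy (2), and Lemma 1(i) applies.

*Proof of Theorem 2.* With $S=\emptyset$, inequality (5) is (2) with $\lambda=1$. Applying Lemma 1(ii) along every sequence $T_k\to\infty$ gives

$$
\|y(T)-f\|_\infty=O\bigl(\ln\ln b(T)/\ln b(T)\bigr).
$$

Here $y_i\le r_i\le\rho_i$, and Lemma 3 gives $\rho_i-y_i\le C/b(T)$. So the same bound holds for $r$ and $\rho$. The stated rate follows from $\ln b(T)=\frac13\ln\ln(T+3)$. ∎

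*Proof of Theorem 3.* Let $p=\min_{s\in S}p_s$. Both claims are trivial if $p=0$. Otherwise take any $\lambda\in[0,p)$.

For all large $t$ and all $s\in S$, we have $\rho_s(t)\ge y_s(t)\ge\lambda$. Thus (∗) applies along every sequence $T_k\to\infty$. It gives $f_s\ge\lambda$ for all $s\in S$, and $\liminf_t y_i(t)\ge\min\{f_i,\lambda\}$ for all $i\in H$.

If $i$ has no selfish neighbor, then $y_i=\min\{r_i,d_i\}$. Letting $\lambda\uparrow p$ proves both claims. ∎

*Proof of Theorem 4.* Jamming does not enter the GD rule, so all the previous results remain valid for $\rho$, $r$ and $y$.

Suppose first that all stations are honest. By Theorem 2, the oscillation of each $\rho_j$ on $[\sqrt t,t]$ is $O(\ln\ln\ln t/\ln\ln t)=o(\eta(t))$. Condition (6) therefore fails for all large $t$. Hence $\tilde r(t)-r(t)\to0$, and $\tilde r(t)\to f$.

Now let $S\ne\emptyset$ and suppose that the second claim fails. Then there are $\lambda>\min_{s\in S}f_s$, $\varepsilon>0$ and $T_k\to\infty$ such that

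$$
y_s(T_k)\ge\min\{\tilde r_s(T_k),d_s\}\ge\lambda+\varepsilon\qquad\text{for all } s\in S. \tag{10}
$$

By (∗), condition (4) can hold at only finitely many $T_k$. So, for each large $T=T_k$, there are a station $s\in S$ with an honest neighbor and a time $\tau\in[T/\ln T,T]$ with $\rho_s(\tau)<\lambda$.

For $t\in[\tau,T]$ we have $\sqrt t\le\tau\le t$ and $\eta(t)\le\eta(\tau)$. By (6), station $s$ is jammed at every such $t$ with $\rho_s(t)>\lambda+\eta(\tau)$. Let $\tau'$ be the last time in $[\tau,T]$ at which $\rho_s\le\lambda+\eta(\tau)$. Station $s$ delivers nothing in $(\tau',T]$, so

$$
T\,\tilde r_s(T)\le\tau'\rho_s(\tau')\le T\bigl(\lambda+\eta(\tau)\bigr).
$$

Since $\eta(\tau)\to0$ as $k\to\infty$, this contradicts (10). ∎

### D. Proof of Theorem 5

*The graph.* Start with sixteen grid stations $g_{ij}$, $1\le i,j\le4$, where $g_{ij}\sim g_{kl}$ exactly when $i\ne k$ and $j\ne l$. Add three mutually nonadjacent stations, each with a set $I$ of rows and a set $J$ of columns:

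| Station | $I$ | $J$ |
|---|---|---|
| $s_1$ | $\{1\}$ | $\{1,2\}$ |
| $s_2$ | $\{1\}$ | $\{3,4\}$ |
| $c$ | $\{1,2,3\}$ | $\{1,2\}$ |

Each of them is adjacent to $g_{ij}$ exactly when $i\notin I$ and $j\notin J$. Call this graph $\Gamma$, and let $\Gamma'=\Gamma+s_1s_2$.

Obtain $G_M$ from $\Gamma$ by replacing each grid station with $M$ nonadjacent copies, and $c$ with three nonadjacent copies. Copies inherit the adjacencies of the original. Let $G_M'=G_M+s_1s_2$.

By uniqueness of the optimum, all copies of a station receive the same rate. Finding $x^U(G_M)$ or $x^U(G'_M)$ therefore amounts to maximizing $M\,A(x)+L(x)$ over $\mathrm{STAB}(\Gamma)$ or $\mathrm{STAB}(\Gamma')$, where

$$
A(x)=\sum_{i,j}U(x_{g_{ij}}),\qquad L(x)=U(x_{s_1})+U(x_{s_2})+3U(x_c).
$$

*The maximizers of $A$.* In an independent set, any two grid stations share a row or a column. All of them therefore lie in one row or in one column, and so $\sum_{i,j}x_{g_{ij}}\le4$. By strict concavity, $A\le A^*:=16\,U(1/4)$, with equality exactly when all grid rates equal $1/4$.

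A schedule with these rates uses only full rows and full columns. If $\alpha_i$ and $\beta_j$ are the fractions of time given to row $i$ and column $j$, then $\alpha_i+\beta_j=1/4$ for all $i,j$. Hence

$$
\alpha_i=\kappa/4,\qquad\beta_j=(1-\kappa)/4
$$

for some $\kappa\in[0,1]$, and every such $\kappa$ is possible. All the sets $I$ and $J$ are proper subsets of $\{1,2,3,4\}$. Thus each of $s_1,s_2,c$ can join the full row $i$ exactly when $i\in I$, and the full column $j$ exactly when $j\in J$.

*Maximizing $L$ subject to $A=A^*$.* In $\Gamma$, the largest rates for a given $\kappa$ are

$$
x_{s_1}=x_{s_2}=\frac{2-\kappa}4,\qquad x_c=\frac{2+\kappa}4,
$$

and they can be attained simultaneously. The function $2U\bigl(\frac{2-\kappa}4\bigr)+3U\bigl(\frac{2+\kappa}4\bigr)$ is strictly concave, and its derivative at $\kappa=0$ is $U'(1/2)/4>0$. Its unique maximizer $\kappa^*$ is therefore positive, and both $s_1$ and $s_2$ receive $(2-\kappa^*)/4<1/2$.

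In $\Gamma'$, the two stations must share row 1. Hence $x_{s_1}+x_{s_2}\le(4-3\kappa)/4$, while $x_c\le(2+\kappa)/4$ as before. It follows that

$$
x_{s_1}+x_{s_2}+3x_c\le5/2 .
$$

By strict concavity, $L\le5U(1/2)$, with equality exactly when all three rates equal $1/2$. This is attained at $\kappa=0$.

*The limit $M\to\infty$.* In either graph, let $x^\infty$ be the unique maximizer just found, and let $x^M$ maximize $MA+L$. Then

$$
MA(x^M)+L(x^M)\ge MA^*+L(x^\infty).
$$

Since $A\le A^*$, we have $L(x^M)\ge L(x^\infty)$. Since $L\le5U(1)$, we have $A(x^M)\to A^*$. By upper semicontinuity, every limit point of $x^M$ maximizes $L$ subject to $A=A^*$. Hence $x^M\to x^\infty$.

The rates of $s_1$ and $s_2$ thus tend to $(2-\kappa^*)/4$ in $G_M$ and to $1/2$ in $G_M'$. This proves (7) with $G=G_M$ for large $M$. For $U=\ln$ we have $\kappa^*=2/5$, so the two limits are $2/5$ and $1/2$, and their ratio is $5/4$.

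*The deviation.* Consider a protocol that converges to $x^U$ on both $G$ and $G'$. On $G$, let $s_1$ and $s_2$ execute it with the neighbor lists they would have in $G'$. Each supplies its copy of the protocol with the other's transmissions and messages, and both report their overlapping transmissions as failed.

Every other station has the same neighbors in $G$ and $G'$. The joint law of all transmissions and messages is therefore that of honest play on $G'$. A transmission that succeeds in $G'$ also succeeds in $G$. Almost surely, each $s\in\{s_1,s_2\}$ thus obtains $p_s\ge x_s^U(G')>x_s^U(G)$, so the protocol is not collusion-proof on $G$. ∎
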